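\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\newtheorem{remark}{Remark}
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}

\begin{document}

\title{A short convergence proof of the Hermite spectral method for the 1D forward Kolmogorov equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Luo and Yau for the Hermite spectral method (HSM), applied to the forward Kolmogorov equation (FKE) with a potential $-(1+x^2)^\gamma\lesssim V\le C$. One inverse inequality reduces the error of the method to the $L^2$ error of the orthogonal projection. For fixed scaling and translating factors and a solution in $L^\infty(0,T;W^r)$, the squared error is $O(N^{\max\{1,\gamma\}-r})$. This contains their rate $N^{2\gamma-r}$ for $\gamma\ge\frac12$ and improves it for $\gamma>\frac12$. Their bound, with its explicit dependence on the two factors, is obtained for every $\gamma>0$ under corrected conditions on $N$. These follow from the printed condition when $\gamma>\frac12$ and the scaling factor is bounded away from zero. A correction is necessary: with constants independent of the scaling factor, the printed statement fails for each $\gamma<\frac12$, and it fails for $\gamma=1$ as the scaling factor tends to zero.
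\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{onlinear} filtering asks for the conditional density of a state that is seen only through noisy observations. In the real-time algorithm of Yau and Yau \cite{YY}, this density is carried from one observation to the next by a forward Kolmogorov equation (FKE), which can be solved off-line. Luo and Yau \cite{LY} proposed the Hermite spectral method (HSM) for this step, and analyzed it for the normal form
\begin{equation}\label{FKE}
u_t=u_{xx}+V(x,t)u+F(x,t),\qquad (x,t)\in\mathbb R\times(0,T),
\end{equation}
where, for some constants $\gamma>0$ and $K,C\ge0$,
\begin{equation}\label{V}
-K(1+x^2)^\gamma\le V(x,t)\le C.
\end{equation}
Let $u_N$ be the HSM solution with truncation mode $N$, scaling factor $\alpha$ and translating factor $\beta$, and put $M=\max\{|\alpha\beta|^{4\gamma},1\}$. Their main theorem \cite[Section III-A]{LY} concerns solutions in $L^\infty(0,T;W^r)$ with $r>2\gamma$, where $W^r$ is the space recalled in section II. It asserts that
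\begin{equation}\label{LYbound}
\|u-u_N\|^2(t)\lesssim c^*\alpha^{-4\gamma-1}MN^{2\gamma-r},
\end{equation}
provided that
\begin{equation}\label{LYcond}
N\gg\max\Big\{\alpha^{\frac{4\gamma-2r+2}{2\gamma-1}}M^{\frac1{1-2\gamma}},\ \alpha^{2-\frac r\gamma}M^{-\frac1{2\gamma}}\Big\}.
\end{equation}
Here $c^*$ is determined by $T$ and the norms of $u$. Throughout, $\gamma,r,K,C$ are fixed. The constants in $\lesssim$ and $\sim$ do not depend on $\alpha,\beta,N$, and $a\gg b$ means that $a/b$ exceeds a sufficiently large constant of this kind.

The proof in \cite{LY} is an energy estimate in which the derivative and the potential act on the tail $u-P_Nu$ of the Hermite series. It therefore needs two preparations. One is a projection estimate in Sobolev seminorms, proved by induction with the commutator of $P_N$ and $\partial_x$, after \cite{GSX}, \cite{XW}. The other is an estimate of $\|x^{r_1}\partial_x^{r_2}u\|$ for infinite Hermite series. The commutator argument appears again in \cite{LYY}. Related error bounds in several dimensions, including the rate $N^{1-r}$ under hypotheses stated there, can be found in \cite{LY2}.

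We dispense with both preparations by letting the whole operator act on the test function, which is a finite Hermite sum. On such sums, the operator $A=-\partial_x^2+C+1-V$ satisfies
\[
\|A\varphi\|^2\le2\kappa\langle A\varphi,\varphi\rangle
\]
with an explicit $\kappa$, and this follows in a few lines from the three-term recurrences. The dissipation then absorbs the only cross term in the energy identity. The tail enters through its $L^2$ norm alone, so Parseval's identity is all the approximation theory we need. Since the dissipation due to the potential is used instead of being discarded, the potential costs $N^\gamma$ instead of $N^{2\gamma}$.

The tools are classical. Splitting the error by the $L^2$ projection is taken from \cite{LY}; see \cite{E} for its use with finite elements. Inverse inequalities for Hermite functions are standard, see \cite{GSX} and \cite[Section 3.1]{HY}, as is their use to remove derivatives from a discrete function. Our moment bound \eqref{moment} is an elementary form of the principle that a weighted polynomial is concentrated on a finite interval, which goes back to Freud and to Mhaskar and Saff \cite{MS}. What we add is the inverse inequality for the whole operator $A$ and the proof built on it.

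Condition \eqref{LYcond} has to be corrected in two regimes. For $\gamma<\frac12$, its first entry is the reverse of the inequality used in the proof in \cite{LY}. For $\alpha\to0$, a further lower bound on $N$ is needed. We prove \eqref{LYbound} under the corrected conditions, and show by examples that the printed statement fails in both regimes. The examples play no part in the convergence proof.

Section II recalls the generalized Hermite functions. Section III contains the convergence proof, followed by the discussion of \eqref{LYcond}. The computation for the examples is in the appendix.

\section{Generalized Hermite functions}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of the real space $L^2(\mathbb R)$. Given $\alpha>0$ and $\beta\in\mathbb R$, put $y=\alpha(x-\beta)$ and
\[
h_n(x)=\Big(\frac{\alpha}{2^nn!\sqrt\pi}\Big)^{\frac12}\mathcal H_n(y)e^{-\frac12y^2},\qquad n\ge0,
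\]
where $\mathcal H_n(y)=(-1)^ne^{y^2}\partial_y^ne^{-y^2}$. Let $\mathcal R_n=\operatorname{span}\{h_0,\dots,h_n\}$, and let $h_n=0$ for $n<0$. The first two of the following properties are classical.
\begin{enumerate}
\item The family $\{h_n\}_{n\ge0}$ is an orthonormal basis of $L^2(\mathbb R)$.
\item For $n\ge0$,
\begin{equation}\label{rec}
yh_n=\sqrt{\tfrac n2}\,h_{n-1}+\sqrt{\tfrac{n+1}2}\,h_{n+1},\qquad
\alpha^{-1}\partial_xh_n=\sqrt{\tfrac n2}\,h_{n-1}-\sqrt{\tfrac{n+1}2}\,h_{n+1}.
\end{equation}
\item On $\mathcal R_n$, each operator in \eqref{rec} is a sum of two weighted shifts of norm at most $\sqrt{(n+1)/2}$. Hence both operators map $\mathcal R_n$ into $\mathcal R_{n+1}$, and
\begin{equation}\label{inv}
\|y\varphi\|^2\le2(n+1)\|\varphi\|^2,\qquad
\|\varphi_x\|^2\le2\alpha^2(n+1)\|\varphi\|^2,\qquad\varphi\in\mathcal R_n.
\end{equation}
\end{enumerate}

In the normalization of \cite{LY}, the Fourier--Hermite coefficients of $v$ are $\hat v_n=(\alpha/\sqrt\pi)^{1/2}\langle v,h_n\rangle$, and $W^r$ is the space of those $v\in L^2(\mathbb R)$ for which
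\[
\|v\|_r^2:=\sum_{n\ge0}\big(2\alpha^2(n+1)\big)^r\hat v_n^2<\infty.
\]
We allow any real $r\ge0$. Let $P_N$ be the orthogonal projection onto $\mathcal R_N$, where $N\ge1$ from now on. Parseval's identity gives
\begin{equation}\label{tail}
\|v-P_Nv\|^2=\frac{\sqrt\pi}\alpha\sum_{n>N}\hat v_n^2\le\sqrt\pi\,\alpha^{-2r-1}N^{-r}\|v\|_r^2.
\end{equation}

\section{Hermite spectral method for the 1D forward Kolmogorov equation}

\subsection{Formulation and convergence analysis}

Let $V$ be measurable and satisfy \eqref{V}. We use the equation \eqref{FKE} only in the following weak sense. The solution $u:[0,T]\to L^2(\mathbb R)$ is bounded, and for each finite Hermite sum $\varphi$ the function $\langle u,\varphi\rangle$ is absolutely continuous, with
\begin{equation}\label{weak}
\frac d{dt}\langle u,\varphi\rangle=\langle u,\varphi_{xx}+V\varphi\rangle+\langle F,\varphi\rangle\qquad\text{for a.e. }t.
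\end{equation}
The HSM solution $u_N(t)\in\mathcal R_N$ satisfies \eqref{weak}, with $u_N$ in place of $u$, for all $\varphi\in\mathcal R_N$, and $u_N(0)=P_Nu(0)$. This is a linear system of ordinary differential equations. After one integration by parts it is the scheme of \cite{LY}.

Define
\begin{equation}\label{kappa}
m=N+\lceil2\gamma\rceil,\qquad
\Lambda=(K+C+1)\Big(1+|\beta|+\frac{\sqrt{8m}}\alpha\Big)^{2\gamma},\qquad
\kappa=4\alpha^2m+\Lambda+2^{-m}\Lambda^2.
\end{equation}
Our first theorem holds for all values of the parameters.

\begin{theorem}\label{main}
Assume \eqref{V}. For all $\alpha>0$, $\beta\in\mathbb R$, $N\ge1$ and $t\in[0,T]$,
\begin{equation}\label{best}
\|u-u_N\|^2(t)\le\|u-P_Nu\|^2(t)+\kappa\int_0^te^{2(C+1)(t-s)}\|u-P_Nu\|^2(s)\,ds.
\end{equation}
If $u\in L^\infty(0,T;W^r)$ for some $r\ge0$, then
\begin{equation}\label{rate}
\|u-u_N\|^2(t)\le c^*\kappa\,\alpha^{-2r-1}N^{-r},
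\end{equation}
where $c^*=\sqrt\pi\big(\|u\|_{L^\infty(0,T;W^r)}^2+e^{2(C+1)T}\|u\|_{L^2(0,T;W^r)}^2\big)$. For fixed $\alpha$ and $\beta$, this bound is $O(N^{\max\{1,\gamma\}-r})$.
\end{theorem}

The right-hand side of \eqref{LYbound} is that of \eqref{rate} with $\kappa$ replaced by
\[
G:=\alpha^{2r-4\gamma}MN^{2\gamma}.
\]
The theorem of Luo and Yau is therefore a matter of comparing $\kappa$ with $G$.

\begin{theorem}\label{LYthm}
Assume \eqref{V}, and let $u\in L^\infty(0,T;W^r)$ with $r>2\gamma$. Then \eqref{LYbound} holds for all $t\in[0,T]$, provided that
\begin{equation}\label{cond}
\text{(a)}\quad\alpha^2N\lesssim G\qquad\text{and}\qquad\text{(b)}\quad1\lesssim\alpha^{2r}N^\gamma.
\end{equation}
In particular, \eqref{LYbound} holds in the following cases, where $\alpha_0>0$ is any fixed constant:
\begin{enumerate}
\item $\gamma>\frac12$, $\alpha\ge\alpha_0$, and $N$ satisfies \eqref{LYcond};
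\item $\gamma>\frac12$, $\alpha>0$ is arbitrary, and $N$ satisfies \eqref{LYcond} and $N\ge\alpha^{-2r/\gamma}$;
\item $\gamma=\frac12$ (where \eqref{LYcond} is undefined), $r$ is an integer as in \cite{LY}, $\alpha\ge\alpha_0$, and $N\ge1$.
\end{enumerate}
\end{theorem}

The proofs rest on one lemma. Put
\[
q=C+1-V,\qquad A=-\partial_x^2+q,
\]
so that $1\le q\le(K+C+1)(1+|x|)^{2\gamma}$ by \eqref{V}.

\begin{lemma}\label{key}
At each time $t$, we have $\|A\varphi\|^2\le2\kappa\langle A\varphi,\varphi\rangle$ for all $\varphi\in\mathcal R_N$.
\end{lemma}

\begin{IEEEproof}
Let $z=y/\sqrt{8m}$. Applying \eqref{inv} $m$ times, and using $N\le m$, we get
\begin{equation}\label{moment}
\|z^m\varphi\|^2\le\prod_{j=1}^m\frac{2(N+j)}{8m}\,\|\varphi\|^2\le2^{-m}\|\varphi\|^2.
\end{equation}
Since $x=\beta+\sqrt{8m}\,z/\alpha$, we have $q\le\Lambda$ where $|z|\le1$, and $q\le\Lambda|z|^{2\gamma}\le\Lambda|z|^m$ elsewhere. Thus $q^2\le\Lambda q+\Lambda^2z^{2m}$ on $\mathbb R$. By \eqref{moment} and $q\ge1$,
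\[
\|q\varphi\|^2\le\Lambda\langle q\varphi,\varphi\rangle+2^{-m}\Lambda^2\|\varphi\|^2\le\kappa\langle q\varphi,\varphi\rangle.
\]
Also, \eqref{inv} applied to $\varphi_x\in\mathcal R_{N+1}$ gives $\|\varphi_{xx}\|^2\le2\alpha^2(N+2)\|\varphi_x\|^2\le\kappa\|\varphi_x\|^2$. Hence
\[
\|A\varphi\|^2\le2\|\varphi_{xx}\|^2+2\|q\varphi\|^2\le2\kappa\big(\|\varphi_x\|^2+\langle q\varphi,\varphi\rangle\big)=2\kappa\langle A\varphi,\varphi\rangle.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Write $u-u_N=\eta+\varrho$, where $\eta=u-P_Nu\perp\mathcal R_N$ and $\varrho=P_Nu-u_N\in\mathcal R_N$. Subtracting the equations \eqref{weak} for $u$ and $u_N$ gives
\[
\langle\varrho_t,\varphi\rangle=\langle\eta+\varrho,(C+1-A)\varphi\rangle,\qquad\varphi\in\mathcal R_N.
\]
Take $\varphi=2\varrho$. By Lemma \ref{key},
\begin{align*}
\frac d{dt}\|\varrho\|^2-2(C+1)\|\varrho\|^2
&=-2\langle A\varrho,\varrho\rangle-2\langle\eta,A\varrho\rangle\\
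&\le-\kappa^{-1}\|A\varrho\|^2+2\|\eta\|\,\|A\varrho\|\le\kappa\|\eta\|^2.
\end{align*}
Since $\varrho(0)=0$ and $\|u-u_N\|^2=\|\eta\|^2+\|\varrho\|^2$, integration in time gives \eqref{best}. Then \eqref{rate} follows from \eqref{tail} and $\kappa\ge1$. It holds at every $t$, because the continuity of the coefficients $\hat u_n(t)$ implies $\|u(t)\|_r\le\|u\|_{L^\infty(0,T;W^r)}$ at every $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{LYthm}]
By \eqref{rate}, it suffices to show that $\kappa\lesssim G$. Let $B=(1+|\beta|+\alpha^{-1})^{2\gamma}\ge1$. Since $m\sim N$, $\Lambda\lesssim BN^\gamma$ and $2^{-m}N^\gamma\lesssim1$, we have
\[
\kappa\lesssim\alpha^2N+B^2N^\gamma\lesssim\alpha^2N+\max\{1,\alpha^{4\gamma}\}\,\alpha^{-4\gamma}MN^\gamma.
\]
The first term is $\lesssim G$ by (a). So is the second, because $\max\{1,\alpha^{4\gamma}\}\lesssim\alpha^{2r}N^\gamma$. Indeed, this is (b) if $\alpha\le1$, and it follows from $r>2\gamma$ if $\alpha\ge1$.

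In each of the three listed cases, (b) is immediate. For $\gamma>\frac12$, raising the first entry of \eqref{LYcond} to the power $2\gamma-1$ gives (a). For $\gamma=\frac12$, (a) reads $1\lesssim\alpha^{2r-4}M$, which holds since $r\ge2$ and $\alpha\ge\alpha_0$.
\end{IEEEproof}

\begin{remark}
Estimate \eqref{best} assumes no regularity of $u$. Any other $L^2$ bound for the projection error, such as \cite[Theorem 2.4]{HY}, may be used in place of \eqref{tail}.
\end{remark}

\subsection{Discussion of the conditions on the truncation mode}

In terms of $G$, the printed condition \eqref{LYcond} reads
\begin{equation}\label{rewritten}
G\gg\max\{1,\alpha^2N\}\quad\text{if }\gamma>\tfrac12;\qquad\qquad
1\ll G\ll\alpha^2N\quad\text{if }\gamma<\tfrac12.
\end{equation}
The proof in \cite{LY} absorbs the term $\alpha^{1-2r}N^{1-r}$ into $\alpha^{-4\gamma-1}MN^{2\gamma-r}$. This step is exactly (a), whatever the value of $\gamma$. For $\gamma<\frac12$, (a) is an upper bound on $N$, and \eqref{rewritten} has it reversed. Condition (b) accounts for a factor $\alpha^{-2r}$ that is missing from the estimate of $\|V(u-P_Nu)\|^2$ in \cite{LY}, and which is harmless for $\alpha\ge\alpha_0$. The following examples show that the statement itself has to change in both places.

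\begin{proposition}\label{lower}
Let $T=1$, $\beta=0$ and $\alpha=N^{-\theta}$, with $\theta$ fixed. Consider the stationary solution $u=h_{N+2}$ of \eqref{FKE} with $F=-u_{xx}-Vu$. For all large $N$:
\begin{enumerate}
\item if $V=0$ and $0\le\theta<\frac12$, then $\|u-u_N\|^2(1)\gtrsim N^{\frac12-\theta}$;
\item if $V=-x^2$ and $\theta\ge\frac12$, then $\|u-u_N\|^2(1)\gtrsim N^{\frac12}$.
\end{enumerate}
\end{proposition}

The proof is in the appendix. Here $\|u\|_r^2\sim\alpha^{2r+1}N^r$. So \eqref{LYbound}, applied to the solution $u/\|u\|_r$ whose two norms equal $1$, would give $\|u-u_N\|^2(1)\lesssim G$. This is contradicted as $N\to\infty$ in two ways.

Case I. Let $0<\gamma<\frac12$, $r=2$ and $V=0$. Then $G=N^\sigma$ with $\sigma=2\gamma-(4-4\gamma)\theta$. The exponent $\sigma$ vanishes at $\theta_0=\gamma/(2-2\gamma)\in(0,\frac12)$. For $\theta$ slightly below $\theta_0$ we have $0<\sigma<\frac12-\theta<1-2\theta$. Thus \eqref{rewritten} holds, while \eqref{LYbound} fails. If $\gamma<\frac14$, one may even take $\theta=0$, that is, $\alpha=1$.

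Case II. Let $\gamma=1$, $r=3$, $V=-x^2$ and $\theta=\frac78$. Then $G=N^{1/4}$ and $\alpha^2N=N^{-3/4}$. Again \eqref{rewritten} holds, while \eqref{LYbound} fails.

\begin{remark}
We do not claim that the conditions \eqref{cond} are the weakest possible. In particular, for fixed $\alpha,\beta$ and $\frac14\le\gamma<\frac12$, Theorem \ref{main} gives the rate $N^{1-r}$, and the estimates in \cite{LY} give no more. Case I rules out \eqref{LYbound} under \eqref{LYcond} in this range. Whether the rate $N^{2\gamma-r}$ holds there with a constant depending on $\alpha$ is not decided here.
\end{remark}

\section{Conclusions}

The convergence of the HSM for the 1D FKE follows from one inverse inequality, one energy identity and Parseval's identity. No derivative or weighted norm of the projection error is needed. Under \eqref{V}, the resulting bound is explicit and holds for all $\alpha$, $\beta$ and $N$. It yields the estimate of Luo and Yau under the conditions \eqref{cond}. For fixed $\alpha,\beta$ and $\gamma>\frac12$, it lowers their exponent $2\gamma-r$ to $\max\{1,\gamma\}-r$.

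\appendices
\section{The proof of Proposition \ref{lower}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{IEEEproof}[Proof of Proposition \ref{lower}]
Let $L=-\partial_x^2-V$. The operator $L_N=P_NL$ on $\mathcal R_N$ is symmetric and nonnegative. Since $u_N(0)=0$, we have $u_N(1)=\int_0^1e^{-sL_N}P_NLu\,ds$. Moreover $u\perp u_N(1)$, and $\int_0^1e^{-s\lambda}ds\ge(1+\lambda)^{-1}$ for $\lambda\ge0$. Hence, for every nonzero $\varphi\in\mathcal R_N$,
\begin{equation}\label{dual}
\|u-u_N\|(1)\ge\|(1+L_N)^{-1}P_NLu\|\ge\frac{|\langle Lu,\varphi\rangle|}{\|\varphi\|+\|L_N\varphi\|}.
\end{equation}

Put $J_+=y^2$ and $J_-=-\alpha^{-2}\partial_x^2$. By \eqref{rec},
\[
J_\pm h_n=(n+\tfrac12)h_n\pm(b_nh_{n+2}+b_{n-2}h_{n-2}),\qquad b_n=\tfrac12\sqrt{(n+1)(n+2)}=\tfrac n2+O(1).
\]
The function $\psi(s)=s\max\{1-s,0\}^2$ has a Lipschitz derivative on $[0,\infty)$. For an integer $\ell$ with $2\le\ell\le\sqrt N$, set $\psi_j=\psi(j/\ell)$ and
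\[
\varphi_\pm=\sum_{j=1}^\ell(\mp1)^j\psi_jh_{N+2-2j}\in\mathcal R_N.
\]
Note that $\psi_0=\psi_\ell=\psi_{\ell+1}=0$. For $n=N+2-2j$ with $1\le j\le\ell$,
\begin{align*}
|\langle J_\pm\varphi_\pm,h_n\rangle|&=\big|(n+\tfrac12)\psi_j-b_n\psi_{j-1}-b_{n-2}\psi_{j+1}\big|\\
&\lesssim N|\psi_{j-1}-2\psi_j+\psi_{j+1}|+1\lesssim N\ell^{-2},
\end{align*}
and the other coefficients of $P_NJ_\pm\varphi_\pm$ vanish. Therefore
\begin{equation}\label{three}
\|\varphi_\pm\|\le\ell^{\frac12},\qquad
\|P_NJ_\pm\varphi_\pm\|\lesssim N\ell^{-\frac32},\qquad
|\langle J_\pm u,\varphi_\pm\rangle|=b_N\psi_1\gtrsim N\ell^{-1}.
\end{equation}

In case 1), $L=\alpha^2J_-$. Take $\varphi=\varphi_-$ and $\ell=\lfloor\alpha\sqrt N\rfloor$, so that $\alpha^2N\sim\ell^2$. By \eqref{three}, the numerator in \eqref{dual} is $\gtrsim\ell$ and the denominator is $\lesssim\ell^{1/2}$.

In case 2), $L=\alpha^{-2}J_+-\partial_x^2$. Take $\varphi=\varphi_+$ and $\ell=\lfloor\sqrt N\rfloor$. By \eqref{inv} and $\alpha^2N\le1$, we have $\|\varphi_{xx}\|\lesssim\ell^{1/2}$. So the term $\partial_x^2$ changes the numerator and the denominator in \eqref{dual} by $O(\ell^{1/2})$. By \eqref{three}, for large $N$ the numerator is $\gtrsim\alpha^{-2}\ell$ and the denominator is $\lesssim\alpha^{-2}\ell^{1/2}$.

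In both cases $\|u-u_N\|^2(1)\gtrsim\ell$, as claimed.
\end{IEEEproof}

\end{document}
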